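# Additive partitions of heritability under linkage disequilibrium: Leakage, resolution and sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned heritability, as defined by Ma and Dicker (2019), does not add up across correlated sets of SNPs. We ask whether heritability can instead be divided into nonnegative per-SNP shares that sum to the total, go to the causal SNPs, and can be estimated. For $m$ Gaussian SNPs with known, banded linkage disequilibrium (LD) and $n$ individuals, we find the minimax error optimized over all definitions of the shares. There is a sharp threshold $\ell$, determined by a semidefinite program in the LD matrix. If non-causal SNPs may receive more than a fraction $\ell$ of the heritability, the shares of any annotation can be estimated as accurately as the total. If they must receive less, and each share depends only on effects within $r$ SNPs, the optimal error has order

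$$\min\Big\{1,\ \frac1{\sqrt n}+\frac mn\cdot\frac{\sqrt{r+\log(em/r)}}{r\log^{3/2}(em/r)}\Big\}.$$

At fixed resolution, the required sample size therefore jumps from $\sqrt m$ to $m/\log m$. We also show that Mahalanobis whitening comes within a factor of four of the threshold for every LD matrix, and is exactly optimal in the worst case for each condition number.

## 1. Introduction

Genome-wide association studies (GWAS) are used to determine both how heritable a trait is and where in the genome its heritability lies (Finucane et al., 2015). The second task is ambiguous when single nucleotide polymorphisms (SNPs) are correlated. Ma and Dicker (2019) define the heritability $h^2_S$ of a set of SNPs $S$ as the fraction of phenotypic variance that can be predicted from $S$. They characterize it among quadratic forms in the genetic effects, and estimate it with the Mahalanobis kernel. In general, however, $h^2_S+h^2_{S^c}\ne h^2$, and $h^2_S$ can be large when $S$ contains no causal variant.

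This suggests a question: how well can heritability be partitioned in the literal sense, into nonnegative shares that sum to $h^2$? We call the fraction given to non-causal SNPs *leakage*. Under LD, quadratic definitions must leak. Non-quadratic definitions need not, so one might suspect that the restriction to quadratic forms is the whole difficulty.

We show that the difficulty is statistical. Suppose that shares are computed locally and $n=O(m/\log m)$. Then no consistently estimable definition, quadratic or not, improves on the least leakage attainable by quadratic forms. More generally, we determine the optimal tradeoff between leakage, genomic resolution and estimation error, including the logarithmic factors.

Section 2 defines partitions and their estimation error. Section 3 treats quadratic partitions and Mahalanobis whitening. Section 4 contains the main result, Section 5 gives numerical examples, and Section 6 is a discussion. Proofs are in the Appendix.

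### 1.1. Related work

Decompositions of $R^2$ have a long history, and Grömping (2007) reviews the usual requirements. Zero leakage is known there as *exclusion*.

- The Hoffman–Pratt measure (Pratt, 1987) satisfies exclusion but can be negative.
- Shapley values (Lindeman et al., 1980), Genizi's (1993) measure and squared CAR scores (Zuber and Strimmer, 2011) are nonnegative quadratic forms, and they violate exclusion. Du et al. (2025) extend Genizi's measure nonparametrically.
- Feldman (2005) obtains exclusion with a non-quadratic rule. The same concern motivates Hérin et al. (2024) and Cho and Joseph (2026).

To our knowledge, the statistical cost of exclusion has not been determined before. For total heritability with known LD, the minimax rate is due to Dicker (2014) and Verzelen and Gassiat (2018).

Our proofs borrow from two areas. Moment matching and unbiased estimation of smooth approximations come from work on nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016; Collier et al., 2020). Those papers treat a given functional, whereas our lower bound must cover all definitions at once.

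After whitening, a quadratic partition is formally a quantum measurement. We use Helstrom's (1976) bound and the duality of Yuen et al. (1975). We also adapt the no-signaling argument of Bae et al. (2011), with statistical indistinguishability in place of no-signaling. Mahalanobis whitening corresponds to the "pretty good measurement," whose average-case near-optimality was proved by Barnum and Knill (2002).

## 2. Additive partitions of heritability

### 2.1. The fixed-effects model

We observe $y=Zu+e\in\mathbb R^n$ and the $n\times m$ genotype matrix $Z$. The rows of $Z$ are independent $N(0,\Sigma)$, and $e\sim N(0,\sigma_e^2I)$ is independent of $Z$. The LD matrix $\Sigma$ is a known, positive definite correlation matrix. The effects $u\in\mathbb R^m$ and $\sigma_e>0$ are unknown and unrestricted. SNP $j\in[m]$ is *causal* if $u_j\neq0$. The genetic variance and the heritability are

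$$V(u)=u^\top\Sigma u,\qquad h^2=\frac{V(u)}{V(u)+\sigma_e^2}.$$

### 2.2. Leakage and range

A *partition* is a collection of Borel functions $\phi_j:\mathbb R^m\to[0,\infty)$ with $\sum_{j=1}^m\phi_j(u)=V(u)$. It may depend on $\Sigma$ and $n$, and it need not be continuous or homogeneous. It assigns to an annotation $S\subseteq[m]$ the heritability

$$H_S=\frac{\phi_S(u)}{V(u)+\sigma_e^2},\qquad \phi_S=\sum_{j\in S}\phi_j .$$

Its *leakage* is

$$L(\phi)=\sup_{u\ne0}\ \frac1{V(u)}\sum_{j:\,u_j=0}\phi_j(u).$$

A partition has *range* $r$ if each $\phi_j(u)$ depends only on the effects $u_k$ with $|k-j|\le r$. The range measures resolution. A cluster of causal variants lying more than $2r$ SNPs from all others is credited, together with its flanks, with exactly its own genetic variance.

Taking $r=m$ imposes no restriction. For example, $\phi_j(u)=V(u)u_j^2/\|u\|^2$ has no leakage, but it can move heritability between unlinked chromosomes.

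### 2.3. Estimating a partition

The estimation error of a partition is its minimax error for the hardest annotation:

$$R(\phi)=\max_{S\subseteq[m]}\ \inf_{\hat H}\ \sup_{u,\sigma_e}\ \{\mathbb E(\hat H-H_S)^2\}^{1/2}.$$

The estimator may be tailored to $S$. Our object of study is

$$R^*(\epsilon,r)=\inf\{R(\phi):\ L(\phi)\le\epsilon,\ \phi\text{ has range }r\}.$$

## 3. Quadratic partitions and Mahalanobis whitening

A partition is *quadratic* if $\phi_j(u)=u^\top\Gamma_ju$, where $\Gamma_j\succeq0$ and $\sum_j\Gamma_j=\Sigma$. Write $\Gamma_S=\sum_{j\in S}\Gamma_j$. The least leakage of a quadratic partition is the value of a semidefinite program:

$$\ell(\Sigma)=\min\Big\{\epsilon:\ \Gamma_j\succeq0,\ \sum_j\Gamma_j=\Sigma,\ (\Gamma_S)_{S,S}\succeq(1-\epsilon)\Sigma_{S,S}\text{ for all }S\ne\emptyset\Big\}.$$

Passing to a principal submatrix cannot increase $\ell$. Indeed, one can set the omitted effects to zero and give their shares to any retained SNP.

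The whitening that underlies the Mahalanobis kernel gives the partition

$$\phi^{\rm Mah}_j(u)=(\Sigma^{1/2}u)_j^2 .$$

After division by the phenotypic variance, these are the squared CAR scores. The corresponding $H_S$ is Ma and Dicker's $C$-heritability, where $C$ consists of the columns of $\Sigma^{-1/2}$ indexed by $S$.

**Proposition 1.** *Let $m\ge2$ and let $\kappa$ be the condition number of $\Sigma$. Let $\rho_*$ be the largest canonical correlation between a set of SNPs and its complement. Then*

$$\frac{\rho_*^2}4\le\frac{1-\sqrt{1-\rho_*^2}}2\le\ell(\Sigma)\le L(\phi^{\rm Mah})\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\le\rho_*^2 .$$

*Moreover, the supremum of $\ell(\Sigma)$ over correlation matrices of all sizes with condition number $\kappa$ equals $\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^2$.*

The proof is in the Appendix. Thus $\ell(\Sigma)>0$ whenever there is LD, and $L(\phi^{\rm Mah})\le4\ell(\Sigma)$. By the definition of canonical correlation, $\rho_*^2$ is also the largest value of $h^2_S/h^2$ when $S$ contains no causal SNP. The Mahalanobis partition therefore gains additivity over $h^2_S$ without increasing the worst-case leakage.

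## 4. General partitions: Why the quadratic bound persists

### 4.1. Assumptions on LD

Let $\Sigma=\Sigma_m$ be the leading $m\times m$ block of a fixed infinite correlation array. We assume:

- **(A1)** $\Sigma_{jk}=0$ when $|j-k|>w$, for some $w\geq 1$.
- **(A2)** $\Sigma_m\succeq\lambda I$ for all $m$, for some $\lambda>0$.
- **(A3)** For every $d$ and $\eta>0$, the set of $t$ for which the LD matrix of SNPs $t+1,\dots,t+d$ lies between $(1-\eta)\Sigma_d$ and $(1+\eta)\Sigma_d$, in the semidefinite order, has positive lower density.

Condition (A3) says that local LD patterns recur. It holds for periodic arrays, and almost surely for stationary ergodic ones. Define

$$\ell=\lim_{m\to\infty}\ell(\Sigma_m)=\sup_m\ell(\Sigma_m).$$

### 4.2. Optimal estimation error

**Proposition 2.** *Assume (A1)–(A3), and fix $\epsilon\in[0,1]$ with $\epsilon\ne\ell$. There is an $r_0$ such that the following holds for all $n\ge2$ and $r_0\le r\le m$, with $K=\log(em/r)$.*

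*(i) If $\epsilon>\ell$, then*

$$R^*(\epsilon,r)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt m}n\Big\},$$

*and a quadratic partition attains this rate.*

*(ii) If $\epsilon<\ell$, then*

$$R^*(\epsilon,r)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac mn\cdot\frac{\sqrt{r+K}}{rK^{3/2}}\Big\},$$

*and a partition with zero leakage attains this rate.*

*The implied constants and $r_0$ depend only on $\epsilon$ and the LD array.*

Proposition 2 is proved in the Appendix. The rate in (i) is the rate for total heritability. Part (ii) shows that reducing leakage slightly below $\ell$ costs as much, in order of magnitude, as eliminating it.

For fixed $r$, consistency requires $n\gg\sqrt m$ above the threshold and $n\gg m/\log m$ below it. If $n\asymp m^a$ with $1/2<a<1$, then a consistently estimable partition with leakage at most $\epsilon<\ell$ exists if and only if

$$r\gg\frac{(m/n)^2}{\log^3m}.$$

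This is the finest resolution at which such a study can map heritability without leakage. The optimal estimators use only $\Sigma$ and the summary statistics $Z^\top y/\|y\|$, while the lower bounds allow individual-level data.

The threshold arises as follows. When effects are small, the data reveal little beyond their local second moments. The dual of the semidefinite program supplies several effect distributions with the same second moments. Any partition that leaks less than $\ell$ must give some SNP different average shares under two of them, and the data cannot detect this difference.

## 5. Numerical examples

The values in this section come from closed-form expressions.

For two SNPs with correlation $\rho$, the Mahalanobis partition leaks $(\Sigma^{1/2})_{12}^2=(1-\sqrt{1-\rho^2})/2$. This is optimal by Proposition 1. The Shapley and Genizi partitions both leak $\rho^2/2$, nearly twice as much when LD is weak.

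Ma and Dicker's simulations use blocks of 100 SNPs with AR(0.4) or AR(0.6) correlation. Alternating these blocks gives an array satisfying (A1)–(A3). Its eigenvalues lie in $[1/4,4]$, so $\kappa\le16$. In an AR(0.6) block, the sum of all SNPs has variance $392.5$, and the sums over odd and even positions each have variance $104.49$. Hence $\rho_*\ge0.878$, and Proposition 1 gives

$$0.26\le\ell\le0.36 .$$

For this LD pattern, $h^2_S$ can assign 77% of the heritability to non-causal SNPs, while the Mahalanobis partition never assigns more than 36%. A partition of fixed range that guarantees at most 25% cannot be estimated consistently unless $n\gg m/\log m$.

## 6. Discussion

Proposition 2 gives a statistical reason to define partitioned heritability by quadratic forms, and Proposition 1 identifies Mahalanobis whitening as a nearly optimal choice. Both requirements in the definition of a partition matter. The quadratic forms $u_j(\Sigma u)_j$ and $u_j^2$ are local and vanish at non-causal SNPs, but the first can be negative and the second does not sum to $V(u)$.

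Our results concern worst-case effects, Gaussian genotypes and known LD of fixed bandwidth. The constants are not optimized. We have not settled the boundary case $\epsilon=\ell$ for general banded LD. For block-diagonal LD with bounded blocks, it has the rate in (i), because one can use an optimal quadratic partition in each block.

## Appendix

### Proof of Proposition 1

The first and third inequalities are immediate.

For the second, choose $u,u'$ supported on $S,S^c$ with $V(u)=V(u')=1$ and $u^\top\Sigma u'=\rho_*$. Put $v=\Sigma^{1/2}u$ and $v'=\Sigma^{1/2}u'$. For a quadratic partition with leakage $L$, the matrix $E=\Sigma^{-1/2}\Gamma_S\Sigma^{-1/2}$ satisfies $0\preceq E\preceq I$. The nonzero eigenvalues of $vv^\top-v'v'^\top$ are $\pm\sqrt{1-\rho_*^2}$, so

$$1-2L\le\operatorname{tr}\{E(vv^\top-v'v'^\top)\}\le\sqrt{1-\rho_*^2}.$$

For the fourth, let $A=\Sigma^{1/2}$ have extreme eigenvalues $a\le b$. From $(A-aI)(bI-A)\succeq0$ we get Kantorovich's inequality,

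$$(a+b)\,u^\top Au\ge\|Au\|^2+ab\|u\|^2\ge2\sqrt{ab}\,\|Au\|\|u\| .$$

If $S$ is the support of $u$, then $u^\top Au\le\|u\|\|(Au)_S\|$. Hence $\phi_S^{\rm Mah}(u)\ge4ab(a+b)^{-2}V(u)$, as required.

For the fifth, put $k=(1+\rho_*)/(1-\rho_*)$. Changing the signs of any set of coordinates of $u$ changes $V(u)$ by a factor between $1/k$ and $k$. Averaging over all sign changes gives $\|u\|^2/k\le V(u)\le k\|u\|^2$. Thus $\sqrt\kappa\le k$, which is the claim.

For sharpness, let $A$ be a symmetric circulant matrix with two eigenvalues in the ratio $\sqrt\kappa:1$, the larger with multiplicity $pm$. Scale it so that $\Sigma=A^2$ has unit diagonal, and let $\bar a$ be its common diagonal entry. For the coordinate vectors $e_j$, Cauchy–Schwarz gives $e_je_j^\top\preceq\bar aA^{-1}$. So every quadratic partition satisfies

$$1-L\le\frac1m\sum_je_j^\top\Gamma_je_j\le\frac{\bar a}m\operatorname{tr}(A^{-1}\Sigma)=\bar a^2=\frac{(1-p+p\sqrt\kappa)^2}{1-p+p\kappa}.$$

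Let $m\to\infty$ and $p\to1/(1+\sqrt\kappa)$. The right side tends to $4\sqrt\kappa/(1+\sqrt\kappa)^2$. $\square$

### Proof of Proposition 2: Lower bounds

Below, $c$ and $C$ denote positive constants depending only on $\epsilon$ and the LD array.

Verzelen and Gassiat (2018, Proposition 2.4 with $k=p$) show that, for $\Sigma=I$, the minimax mean squared error for $h^2$ is at least $c\{\min(m/n^2,1)+1/n\}$. Whitening extends this to any known $\Sigma$. Since $H_{[m]}=h^2$, every partition satisfies

$$R(\phi)\ge c\min\{1,\ n^{-1/2}+\sqrt m/n\}.\tag{1}$$

This proves the lower bound in (i). For (ii) we need two lemmas. Write $V_d(x)=x^\top\Sigma_dx$ and $\ell_d=\ell(\Sigma_d)$. A measure is *symmetric* if it is invariant under $x\mapsto-x$.

**Lemma 1.** *There are finitely supported symmetric measures $\pi,\nu_0,\dots,\nu_d$ on $\{x\in\mathbb R^d:V_d(x)=1\}$ with the following properties. The measure $\pi$ has mass one. The $\nu_j$ all have mass $1-\ell_d$ and the same second-moment matrix. For $j\ge1$, $\nu_j$ is at least the restriction of $\pi$ to $\{x_j\ne0\}$.*

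*Proof.* We have $1-\ell_d=\max_\Gamma\min_P\sum_S\operatorname{tr}(\Gamma_SP_S)$. Here $P$ ranges over families of matrices $P_S\succeq0$, supported on $S\times S$, with $\sum_S\operatorname{tr}(\Sigma_dP_S)=1$. Both domains are compact and convex, so we may exchange the maximum and the minimum.

Take a minimizing family and put $Y_j=\sum_{S\ni j}P_S$. Since $\Gamma_j=\Sigma_d/d$ is strictly feasible, semidefinite duality gives

$$1-\ell_d=\max_\Gamma\sum_j\operatorname{tr}(\Gamma_jY_j)=\min\{\operatorname{tr}(\Sigma_dY):Y\succeq Y_j\text{ for all }j\},$$

and the minimum is attained at some $Y$.

By spectral decomposition, any matrix $P\succeq0$ is the second-moment matrix of a finitely supported symmetric measure $\nu[P]$ on $\{V_d=1\}\cap\operatorname{range}(P)$. Its mass is $\operatorname{tr}(\Sigma_dP)$. Take

$$\pi=\sum_S\nu[P_S],\qquad\nu_0=\nu[Y],\qquad\nu_j=\sum_{S\ni j}\nu[P_S]+\nu[Y-Y_j].\qquad\square$$

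**Lemma 2.** *For each $\eta>0$ there is a $C_\eta$ with the following property. For each integer $J\ge1$, there are $t_0,\dots,t_J\in[1,C_\eta J^2]$ and real weights $\omega_k$ such that $\sum_k\omega_kp(t_k)=p(0)$ for all polynomials $p$ of degree at most $J$. The positive weights sum to $1+\eta$ and the negative weights to $-\eta$.*

*Proof.* Define $a>0$ by $\cosh a=1+2\eta$, and put $M=\coth^2\{a/(2J)\}\le(1+2/a)^2J^2$. Let $T_J$ be the Chebyshev polynomial and $p^*(t)=T_J\{(M+1-2t)/(M-1)\}$. Then $p^*(t_k)=(-1)^k$ at points $1=t_0<\dots<t_J=M$. The Lagrange weights $\omega_k=\prod_{i\ne k}t_i/(t_i-t_k)$ reproduce $p(0)$ and have signs $(-1)^k$. Hence $\sum\omega_k=1$ and $\sum|\omega_k|=p^*(0)=T_J(\cosh(a/J))=1+2\eta$. $\square$

Now let $\phi$ have range $r$ and leakage at most $\epsilon<\ell$. Fix $d$ with $\gamma=\ell_d-\epsilon>0$, and put $\eta=\gamma/(4d+12)$. When $m/r$ is bounded, (1) implies the lower bound in (ii). We may therefore assume that $m/r$ exceeds any given constant.

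*Step 1: Groups of SNPs.* Call a window as in (A3) a *copy*. For large $m$, the set $[m]$ contains at least $c_1m$ copies that are pairwise more than $w$ apart. Moving from left to right, alternately put $r$ copies in a group and discard $r$ copies. This gives $B=\lfloor c_1m/(2r)\rfloor$ groups, pairwise more than $r$ apart.

Let $S_{b,j}$ consist of the $j$th SNP of each copy in group $b$. For $x\in\mathbb R^d$ and $\alpha\in\{\pm1\}^r$, let $u_b(x,\alpha)$ equal $\alpha_ix/\sqrt r$ on the $i$th copy in group $b$, and zero elsewhere. Then $V(u_b(x,\alpha))$ lies between $(1-\eta)V_d(x)$ and $(1+\eta)V_d(x)$. With $\alpha$ uniform, put $f_{b,j}(x)=\mathbb E_\alpha\,\phi_{S_{b,j}}(u_b(x,\alpha))$. Then

$$f_{b,j}\ge0,\qquad\sum_jf_{b,j}(x)\le(1+\eta)V_d(x),\qquad\sum_{j:\,x_j\ne0}f_{b,j}(x)\ge(1-\epsilon)(1-\eta)V_d(x).\tag{2}$$

Set $J=\lceil\log B\rceil$ and

$$s^2=c_2\min\Big\{\frac1B,\frac{\sqrt{r+J}}{nJ^{3/2}}\Big\},\qquad\tau=2C_\eta J^2s^2 .$$

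Choose the constant $c_2\le1/16$ small enough that

$$\tau\le\min\Big\{\frac{J^2}B,\ \frac{\sqrt{J(r+J)}}{120\,n}\Big\}.\tag{3}$$

For large $B$, this gives $\tau\le1/100$.

*Step 2: Finding an annotation.* Fix $b$. Using Lemma 2, define for $V_d(x)=1$

$$G_j(x)=\sum_k\omega_k\frac{f_{b,j}(s\sqrt{t_k}\,x)}{s^2t_k}.$$

By (2) and the sums of the positive and negative weights,

$$G_j\ge-2\eta,\qquad\sum_jG_j\le1+3\eta,\qquad\sum_{j:\,x_j\ne0}G_j(x)\ge1-\epsilon-3\eta .$$

Lemma 1 now gives

$$\sum_{j=1}^d\int G_j\,d\nu_j\ge1-\epsilon-3\eta-2d\eta,\qquad\sum_{j=1}^d\int G_j\,d\nu_0\le1-\ell_d+3\eta .$$

The difference is at least $\gamma/2$. So some $j=j(b)$ satisfies $\int G_j\,d(\nu_j-\nu_0)\ge\gamma/(2d)$. Take $S=\bigcup_bS_{b,j(b)}$.

*Step 3: Two priors.* Define a signed measure $\Lambda_b$ on $\mathbb R^d$ by

$$\int F\,d\Lambda_b=\sum_k\frac{\omega_k}{t_k}\int F(s\sqrt{t_k}\,x)\,d(\nu_{j(b)}-\nu_0)(x).$$

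It annihilates every monomial of degree at most $2J$. For degrees $0$ and $2$ this follows from Lemma 1, for odd degrees from symmetry, and for the other even degrees from Lemma 2.

Also $|\Lambda_b|(\mathbb R^d)\le4$ and $\int V_d\,d|\Lambda_b|\le4s^2$, and both quantities are split equally between the positive and negative parts of $\Lambda_b$. Halve these two parts and add the same atom at zero to each, to obtain probability measures $\mu_b^+$ and $\mu_b^-$. Their moments agree through degree $2J$, and

$$\int f_{b,j(b)}\,d(\mu_b^+-\mu_b^-)\ge c_0s^2,\qquad c_0=\gamma/(4d).\tag{4}$$

Under the prior $\Pi^\pm$, draw independent $x_b\sim\mu_b^\pm$ and uniform signs $\alpha_b$. Put $u_b=u_b(x_b,\alpha_b)$ and $u=\sum_bu_b$. Let $\sigma_e^2=1-V(u)$ if this is positive, and $\sigma_e^2=1$ otherwise.

By (A1), $V(u)=\sum_bV(u_b)$. The terms are independent, lie in $[0,\tau]$, and have means at most $2s^2\le1/(8B)$. Since $e^t\le1+2t$ on $[0,1]$, we get $\mathbb Ee^{V(u)/\tau}\le e^{1/(4\tau)}$. Thus, for large $B$,

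$$\mathbb P\{V(u)>1/2\}\le e^{-1/(4\tau)}\le B^{-2}.\tag{5}$$

This also holds when some groups use $\mu_b^+$ and the others use $\mu_b^-$.

*Step 4: The data cannot distinguish the priors.* Change $\mu_b^+$ to $\mu_b^-$ one group at a time. For the change at group $b$, condition on the effects in all other groups. By (5), except with probability $B^{-2}$,

$$\sigma_b^2:=1-\sum_{b'\ne b}V(u_{b'})\ge1/2 .$$

Put $y'=y-Z\sum_{b'\ne b}u_{b'}$. Given $u_b$, the rows of $(Z\Sigma^{-1/2},y'/\sigma_b)$ are independent centered Gaussians with covariance $I+\Theta$, where

$$\Theta=\begin{pmatrix}0&\theta\\\theta^\top&0\end{pmatrix},\qquad\theta=\Sigma^{1/2}u_b/\sigma_b .$$

Let $\mathcal L_\theta$ be the likelihood ratio against $\theta=0$. A Gaussian integral gives

$$\mathbb E_0\mathcal L_\theta\mathcal L_{\theta'}=\det(I-\Theta\Theta')^{-n/2}=(1-\theta^\top\theta')^{-n}.$$

By Cauchy–Schwarz, the total variation distance between the two conditional mixtures satisfies

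$$4\,\mathrm{TV}^2\le\sum_{p\ge0}\binom{n+p-1}p\iint\mathbb E_{\alpha,\alpha'}(\theta^\top\theta')^p\ d(\mu_b^+-\mu_b^-)^{\otimes2}(x,x').$$

The terms with $p\le2J$ vanish by moment matching. For the others, write $\theta^\top\theta'=r^{-1}\sum_i\alpha_i\alpha_i'a_i$, where $a_i$ depends on $x,x'$ and $|a_i|\le2\tau$. By Khintchine's inequality, its $L^p$ norm over the signs is at most $2\tau\min\{1,\sqrt{p/r}\}$. Since $\binom{n+p-1}p\le\{e(1+n/p)\}^p$, the $p$th term is at most

$$4\Big\{2e\tau+\frac{2en\tau}{\max(p,\sqrt{pr})}\Big\}^p\le4e^{-2p}.$$

Here we used (3), $\tau\le1/100$ and $\max(p,\sqrt{pr})\ge\sqrt{J(r+J)/2}$. Therefore $\mathrm{TV}\le e^{-2J}\le B^{-2}$. Summing over the $B$ changes, the laws of the data under $\Pi^+$ and $\Pi^-$ are within $2/B$ in total variation.

*Step 5: The targets are separated.* Because $\phi$ has range $r$,

$$\phi_S(u)=\sum_b\phi_{S_{b,j(b)}}(u_b).$$

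By (4), the means of this sum under the two priors differ by at least $c_0Bs^2$. The terms are independent and lie in $[0,V(u_b)]$, so each variance is at most $2Bs^2\tau=4C_\eta(Bs^2)^2J^2/B$. Moreover, $H_S=\phi_S(u)$ outside the event in (5).

By Chebyshev's inequality, for large $B$ and under either prior, $H_S$ lies within $c_0Bs^2/4$ of the corresponding mean with probability at least $0.9$. Given an estimator $\hat H$, test between the priors by comparing it with the midpoint of the two means. By Step 4, the test fails with probability at least $1/2-1/B$ under one prior. Under that prior, $|\hat H-H_S|\ge c_0Bs^2/4$ with probability at least $1/4$.

Thus $R(\phi)\ge cBs^2$. Since $B\asymp m/r$ and $J\asymp K$, this and (1) prove the lower bound in (ii). $\square$

### Proof of Proposition 2: Upper bounds

The bound $R(\phi)\le1$ is trivial. From now on, put

$$\sigma_y^2=V(u)+\sigma_e^2,\qquad\theta=\Sigma^{1/2}u/\sigma_y,\qquad X=\Sigma^{-1/2}Z^\top y/\|y\| .$$

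The symbols $\xi,\xi',\xi''$ denote independent standard normal vectors.

**Lemma 3.** *For every Borel $F\ge0$, $\ \mathbb EF(X)\le3\,\mathbb EF(\sqrt{n-1}\,\theta+\xi)$.*

*Proof.* Gaussian conditioning gives $X\mid y\sim N(\chi\theta,I-\theta\theta^\top)$, where $\chi=\|y\|/\sigma_y$. The density of $\chi$ is $p(t)\propto t^{n-1}e^{-t^2/2}$ on $(0,\infty)$, with mode $t_*=\sqrt{n-1}$.

The second derivative of $-\log p$ is at least $1$ everywhere, and at most $2$ for $t\ge t_*$. The latter bound gives $1\ge p(t_*)\int_0^\infty e^{-t^2}dt$. The former then gives $p(t)\le(2/\sqrt\pi)e^{-(t-t_*)^2/2}$, which is less than three times the $N(t_*,1)$ density. If $\chi$ had that normal law, $X$ would be $N(t_*\theta,I)$. $\square$

Let $\Sigma=A^\top A$ be the Cholesky factorization. By (A1), $A_{ij}=0$ unless $i\le j\le i+w$, and $\|A\|^2=\|\Sigma\|\le2w+1$.

**Part (i).** For any quadratic partition, $H_S=\theta^\top E\theta$ for some $0\preceq E\preceq I$. Under $N(\sqrt{n-1}\,\theta,I)$, the estimator $(X^\top EX-\operatorname{tr}E)/(n-1)$ is unbiased, with variance at most $\{4(n-1)+2m\}/(n-1)^2$. By Lemma 3, it attains the rate in (i). It remains to construct a quadratic partition of bounded range with leakage at most $\epsilon$.

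Take $\Gamma_j$ attaining $\ell(\Sigma)\le\ell$, and put $E_j=A^{-\top}\Gamma_jA^{-1}$, so that $\sum_jE_j=I$. Cut $[m]$ into intervals after every $D$th SNP, using a uniformly random offset. For each interval $W$, let $P_W$ be its coordinate projection and put $v_W=P_WAu$. Give the amount $v_W^\top E_jv_W$ to SNP $j$ if $j\in W$, and to the first SNP of $W$ otherwise. Summing over $W$ and averaging over the offset defines a quadratic partition of range $D+w$.

Let $E^W$ be the sum of the $E_j$ over all $j$ outside the support of $P_Wu$. The amount that $W$ gives to non-causal SNPs is at most $v_W^\top E^Wv_W$. Put $\delta_W=(P_WA-AP_W)u$. Applying the leakage bound to $P_Wu$ gives

$$(v_W^\top E^Wv_W)^{1/2}\le\sqrt\ell\,\|AP_Wu\|+\|\delta_W\|\le\sqrt\ell\,\|v_W\|+2\|\delta_W\| .$$

The vector $\delta_W$ involves only the $w$ effects that follow each cut bordering $W$. Hence the average over offsets of $\sum_W\|\delta_W\|^2$ is at most $8\|\Sigma\|w\|u\|^2/D\le CV(u)/D$. By Minkowski's inequality, the leakage is at most $(\sqrt\ell+C/\sqrt D)^2$. This is below $\epsilon$ for a large constant $D$, proving (i).

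**Part (ii).** We first show how to estimate a ratio of quadratic forms.

**Lemma 4.** *Let $D,K\ge1$. Let $Q_0(x)=x^\top x$, and let $Q_1,Q_2$ be quadratic forms on $\mathbb R^D$ with $0\le Q_1,Q_2\le Q_0$. Put $f=Q_1Q_2/Q_0$, with $f(0)=0$. There is a real function $g$ such that, for all $\beta\in\mathbb R^D$,*

$$|\mathbb Eg(\beta+\xi)-f(\beta)|\le C\frac{\sqrt{D+K}}{K^{3/2}},\qquad\operatorname{Var}g(\beta+\xi)\le C(\|\beta\|^2+De^{K/2}),$$

*where $C$ is an absolute constant.*

*Proof.* Write $Q_i(z)=z^\top M_iz$ with $0\preceq M_i\preceq I$, and use the same formula for $z\in\mathbb C^D$. Put

$$\vartheta=\frac1{18}\sqrt{\frac K{D+K}},\qquad\Delta=\frac{144}{\vartheta K}\asymp\frac{\sqrt{D+K}}{K^{3/2}},\qquad\psi(t)=\frac{\sin^2\sqrt t}t .$$

The function $\psi$ is entire and $\psi(0)=1$. Therefore

$$F=\frac{Q_1Q_2}{Q_0}\{1-\psi(Q_0/\Delta)\}$$

is entire and of exponential type. On $\mathbb R^D$, it is real and $|F-f|\le Q_0\psi(Q_0/\Delta)\le\Delta$. Define $g(x)=\mathbb EF(x+\mathrm i\xi')$, which is real by symmetry.

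*Mean and variance identities.* Let $\zeta=(\xi+\mathrm i\xi')/\sqrt2$. The isometry of Bargmann (1961) gives

$$\mathbb Eg(\beta+\xi)=F(\beta),\qquad\mathbb E\{g(\beta+\xi)-f(\beta)\}^2=\mathbb E|F(\beta+\zeta)-f(\beta)|^2.\tag{6}$$

To check (6) directly, apply Wick's formula termwise to Taylor series. It shows that the expectation of an entire function of exponential type, at a centered complex Gaussian vector, depends only on the unconjugated second moments. These vanish for $\xi+\mathrm i\xi'$, and they are the same for $(\xi+\mathrm i\xi',\xi+\mathrm i\xi'')$ as for $(\zeta,\bar\zeta)$. The first identity proves the bias bound.

*A pointwise bound.* Write $\beta=\sqrt q\,a$ with $\|a\|=1$, and put $z=\beta+\zeta$. Define

$$N=\sum_{i=0}^2\{|a^\top M_i\zeta|^2+|Q_i(\zeta)|\},\qquad\delta=\max_i|Q_i(z)-Q_i(\beta)| .$$

Since $Q_i(z)-Q_i(\beta)=2\sqrt q\,a^\top M_i\zeta+Q_i(\zeta)$, we have $\delta\le2\sqrt{qN}+N$ and $\mathbb E\delta^2\le12q+6D$.

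The function $|\operatorname{Im}\sqrt t|^2=(|t|-\operatorname{Re}t)/2$ is subadditive and at most $|t|$. Applying it to

$$Q_0(z)=(\sqrt q+a^\top\zeta)^2+\{Q_0(\zeta)-(a^\top\zeta)^2\}$$

gives $|\operatorname{Im}\sqrt{Q_0(z)}|^2\le2N$. For complex $t$, both $|t\psi(t)|$ and $|\{1-\psi(t)\}/t|$ are at most $Ce^{2|\operatorname{Im}\sqrt t|}$. At $t=Q_0(z)/\Delta$ they are thus at most $CT$, where $T=\exp(3\sqrt{N/\Delta})$. There are two cases.

- If $N<q/25$, then $\delta\le q/2$. So $|Q_0(z)|\ge q/2$ and $|Q_i(z)|\le3q/2$. It follows that $|Q_1(z)Q_2(z)/Q_0(z)-f(\beta)|\le C\delta$, and the term of $F(z)$ containing $\psi$ is at most $C\Delta T$ in modulus.
- If $N\ge q/25$, then $|Q_i(z)|\le36N$. So $|F(z)|\le CN^2T/\Delta$, while $f(\beta)\le25N\le C(\Delta+N^2/\Delta)$.

In both cases,

$$|F(z)-f(\beta)|\le C\delta+C(\Delta+N^2/\Delta)\,T.\tag{7}$$

*Moments.* The real and imaginary parts of $Q_i(\zeta)$ each have moment generating function $\det(I-t^2M_i^2)^{-1/2}\le e^{Dt^2}$ for $|t|\le1/2$. Each $|a^\top M_i\zeta|^2$ is exponential with mean at most one. Hölder's inequality over these nine variables gives

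$$\mathbb Ee^{tN}\le2e^{81Dt^2},\qquad0\le t\le1/18 .$$

Taking $t=1/(18\sqrt D)$ shows that $\mathbb EN^8\le CD^4$. Taking $t=\vartheta$ and using $12\sqrt{N/\Delta}\le\vartheta N+36/(\vartheta\Delta)$ shows that $\mathbb ET^4\le2e^{K/2}$. By (6), (7) and Cauchy–Schwarz,

$$\operatorname{Var}g(\beta+\xi)\le C\{q+D+(\Delta^2+D^2/\Delta^2)e^{K/4}\}\le C(q+DK^3e^{K/4})\le C(q+De^{K/2}).\qquad\square$$

Now let $r\ge2w$. Cut $[m]$ into at most $3m/r$ consecutive intervals $W$ of length $r-w$, the last possibly shorter. Let $W^+$ be $W$ together with the next $w$ SNPs in $[m]$. Then $|W^+|\le r$, alternate sets $W^+$ are disjoint, and $(Au)_W$ depends only on $u_{W^+}$. With $0/0=0$, define

$$\phi_j(u)=\sum_{W:\,j\in W^+}\|(Au)_W\|^2\,\frac{u_j^2}{\|u_{W^+}\|^2}.$$

This is a partition of range $r$ with zero leakage. For each $S$,

$$\phi_S(u)=\|\Sigma\|\sum_Wf_W(u_{W^+}),$$

where $f_W$ has the form in Lemma 4, with $Q_1=\|(Au)_W\|^2/\|\Sigma\|$ and $Q_2=\|u_{S\cap W^+}\|^2$.

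By Lemma 3, it suffices to bound the risk when $X\sim N(\sqrt{n-1}\,\theta,I)$. Add independent $N(0,I-\lambda\Sigma^{-1})$ noise to $\sqrt\lambda\,\Sigma^{-1/2}X$, which is possible by (A2). The result is $U\sim N(\beta,I)$, where

$$\beta=\sqrt{\lambda(n-1)}\,u/\sigma_y,\qquad\|\beta\|^2\le n,\qquad H_S=\frac{\phi_S(\beta)}{\lambda(n-1)}.$$

Take $g_W$ from Lemma 4 with $K=\log(em/r)$, and put

$$\hat H=\frac{\|\Sigma\|}{\lambda(n-1)}\sum_Wg_W(U_{W^+}).$$

Averaging over the added noise removes the randomization and cannot increase the risk.

The bias of $\hat H$ is at most $Cm\sqrt{r+K}/(nrK^{3/2})$. The odd-numbered terms are independent, as are the even-numbered terms, so its variance is at most $C(n+me^{K/2})/n^2$. Finally, $m=re^{K-1}$ gives

$$\sqrt{me^{K/2}}\le\sqrt r\,e^{3K/4}\le C\,\frac mr\cdot\frac{\sqrt r}{K^{3/2}} .$$

This proves the upper bound in (ii). $\square$
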